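\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Sharp Uniform Rates for Kernel Estimators,\\ Simultaneously for All Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
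We study the kernel ridge estimator of a function observed with noise at random locations, whose distribution is arbitrary. Dommel and Pichler bound its mean squared error in the kernel norm, and thereby in the uniform norm, by $n^{-2/5}$. The best rate available through the kernel norm is $n^{-1/2}$. We prove the uniform rate $n^{-2q/(3q+2)}$ for noise with a moment of order $q\ge2$, whenever the Gaussian random field of the kernel is bounded. More generally, we determine the minimax uniform risk up to constants for every tail behavior of square integrable noise, together with its worst-case dependence on the dimension. The kernel ridge estimator attains this risk.

For $q>2$, even the supremum of the normalized squared error over all sample sizes is integrable, in the uniform norm and in the kernel norm. The rates thus hold almost surely without any logarithmic factor.

\medskip
\noindent\textbf{Keywords:} Kernel ridge regression \textbullet\ uniform convergence \textbullet\ Gaussian random fields \textbullet\ maximal inequalities \textbullet\ average value-at-risk

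\noindent\textbf{Classification:} 62G08, 62G20, 60G15
\end{abstract}

\section{Introduction}

The subject of this paper is the reconstruction of a conditional expectation $f_0$ from $n$ noisy observations by the kernel ridge estimator $\hat f_n$. We measure the error in the norm $\|\cdot\|_k$ of the reproducing kernel Hilbert space $\Hk$ and in the uniform norm, which is the one that matters when the estimate is minimized afterwards. No assumption is made on the distribution of the locations, nor on the eigenvalues or eigenfunctions of the integral operator $K$.

Dommel and Pichler \cite[Theorems~6.3 and~6.5]{DP} consider a bounded kernel, square integrable noise and $f_0=Kw_0$ with $w_0\in\Hk$. They prove that
\begin{equation}\label{eq:DP}
\E\|\hat f_n-f_0\|_k^2\le C\,n^{-2/5}
\end{equation}
and deduce uniform convergence and weak consistency. The exponent $1/2$ is known to be attainable in this norm, and it is the best one in general. A faster uniform rate therefore needs an argument which avoids the kernel norm.

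We show that the uniform error is governed by the supremum of the Gaussian random field with covariance $k$ and by the average value-at-risk of the squared noise. For noise with a moment of order $q\in(2,\infty]$, our results give
\begin{equation}\label{eq:Intro}
\E\,\sup_{n\ge1}\ n^{\frac{2q}{3q+2}}\,\|\hat f_n-f_0\|_\infty^2<\infty
\qquad\text{and}\qquad
\E\,\sup_{n\ge1}\ n^{\frac12}\,\|\hat f_n-f_0\|_k^2<\infty,
\end{equation}
each with its own regularization parameter and with bounds that do not depend on the design. The first statement requires the Gaussian field to be bounded, which holds for every H\"older continuous kernel on a bounded subset of $\mathbb R^d$. Its exponent increases from $1/2$ to $2/3$, and no estimator improves it for any kernel of rank at least two. The second statement holds for all bounded continuous kernels. Under exactly the assumptions of \eqref{eq:DP} we obtain $\E\sup_{m\ge n}\|\hat f_m-f_0\|_k^2\le Cn^{-1/2}$. All results extend to weaker source conditions.

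The proofs use the Gaussian field as a tool. The estimator is a posterior mean (Kimeldorf and Wahba \cite{KW}), and posterior means form a martingale, a fact exploited for sequential designs by Bect et al.\ \cite{BBG}. Applying L\'evy's inequality twice to this martingale controls the noise simultaneously in the location, the sample size and the regularization parameter.

\medskip

Smale and Zhou \cite{SZ} obtain the rate $n^{-1/2}$ for the squared kernel norm and bounded responses, with high probability for a given $n$. Blanchard and M\"ucke \cite{BM} prove the optimal rate $n^{-2/(3+p)}$ in this norm for eigenvalues of order $j^{-1/p}$. Mollenhauer et al.\ \cite{MMMG} treat the $L^2$-error for noise with bounded conditional moments of order at least three.

Uniform bounds beyond the kernel norm are given by Fischer and Steinwart \cite{FS} under an embedding condition, by Yang et al.\ \cite{YBP} under conditions on the eigenfunctions, by Tuo and Zou \cite{TZ} for Sobolev kernels and regular designs, and by Dommel and Lakshmanan \cite{DL} for the Gaussian kernel; see also Peng \cite{Peng}. Such assumptions can give faster rates than ours, but they restrict the design. Vakili et al.\ \cite{Vakili} and Teutsch et al.\ \cite{Teutsch} combine pointwise bounds with a discretization of the domain. For sub-Gaussian noise this technique reaches the exponent $2/3$ up to a logarithmic factor. Chowdhury and Gopalan \cite{CG} give bounds for all sample sizes, even for adaptively chosen locations, at the price of a log-determinant of the Gramian matrix. To the best of our knowledge, the uniform rates for finite $q$, the matching bounds for general noise, and the inequalities \eqref{eq:Intro} are new.

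\paragraph{Outline of the paper.}
Section~\ref{sec:Setting} introduces the estimator and the two quantities which describe the kernel and the noise. Section~\ref{sec:Maximal} derives maximal inequalities for Gaussian noise, and Section~\ref{sec:Approx} bounds the components of the error. The main results follow in Section~\ref{sec:Convergence} and the matching lower bounds in Section~\ref{sec:Lower}. Section~\ref{sec:Summary} discusses their scope.

\section{Regularization and the associated Gaussian field}\label{sec:Setting}

Let $\X$ be a separable metric space and $k$ a continuous, positive semidefinite kernel, normalized so that $k(x,x)\le1$. The observations $(X_i,f_i)\in\X\times\mathbb R$, $i=1,2,\dots$, are independent copies of $(X,f)$, which has law $\rho$ and satisfies $\E f^2<\infty$. The law $P$ of $X$ is the design measure. We write $f_0(x)=\E(f\mid X=x)$ and $\varepsilon_i=f_i-f_0(X_i)$. For $\lambda>0$, the estimator is
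\[
\hat f_{n,\lambda}\coloneqq\operatorname*{arg\,min}_{h\in\Hk}\ \frac1n\sum_{i=1}^n\big(f_i-h(X_i)\big)^2+\lambda\|h\|_k^2 ,
\]
and $\hat f_n\coloneqq\hat f_{n,\lambda_n}$ once a sequence $\lambda_n$ is specified.

\subsection{Reproducing kernel Hilbert space}

Set $k_x\coloneqq k(\cdot,x)$. As $h(x)=\langle k_x\mid h\rangle_k$, the norm $\|h\|_\infty\coloneqq\sup_{x\in\X}|h(x)|$ is at most $\|h\|_k$. By continuity, all suprema of random variables below can be taken over countable sets. On $\Hk$ consider the nonnegative operators
\[
Kh\coloneqq\E h(X)\,k_X,\qquad A_nh\coloneqq\sum_{i=1}^nh(X_i)\,k_{X_i},\qquad R_{n,t}\coloneqq t\,(t+A_n)^{-1}\quad(t>0).
\]
They satisfy $\tr K\le1$ and $\|R_{n,t}\|\le1$. For real numbers $y=(y_1,y_2,\dots)$ define
\[
N_{n,t}(y)\coloneqq(t+A_n)^{-1}\sum_{i=1}^ny_i\,k_{X_i}.
\]
The first order conditions state that $\hat f_{n,\lambda}=N_{n,n\lambda}(f_1,f_2,\dots)$. For $f_0\in\Hk$ the error thus is
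\begin{equation}\label{eq:Error}
\hat f_{n,\lambda}-f_0=-R_{n,n\lambda}\,f_0+N_{n,n\lambda}(\varepsilon).
\end{equation}
Our source condition is
\begin{equation}\label{eq:Source}
f_0=K^rw_0,\qquad\|w_0\|_k\le1,\qquad0<r\le1 .
\end{equation}
It selects a version of $f_0$ on all of $\X$. The case $r=1$ is the condition in \eqref{eq:DP}.

\subsection{Gaussian random fields}

\begin{defn}[Gaussian dimension]
Let $G$ be a centered Gaussian random field with covariance $k$. We set
\[
D\coloneqq\max\Big\{1,\ \sup_{F\subset\X\text{ finite}}\E\max_{x\in F}G(x)^2\Big\}\in[1,\infty].
\]
\end{defn}

This number depends on the kernel alone.

\begin{example}
The linear kernel on the Euclidean unit ball of $\mathbb R^d$ has $D=d$. If $\X$ is a subset of this ball and $\|k_x-k_y\|_k\le c\,|x-y|^\nu$ with $\nu>0$, then Dudley's entropy bound \cite[Chapter~11]{LT} gives $D\le C_{c,\nu}\,d$. This covers the Gaussian, Laplace and Mat\'ern kernels.
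\end{example}

\begin{lem}\label{lem:Compare}
Let $\eta$ be a centered Gaussian vector in a finite dimensional subspace of $\Hk$, whose covariance operator $Q$ satisfies $\|Q\|\le L$. Then $\E\|\eta\|_\infty^2\le LD$.
\end{lem}

\begin{proof}
Let $G'$ be an independent centered Gaussian field with covariance $\langle k_x\mid(L-Q)k_y\rangle_k$. Then $\eta+G'$ has the law of $\sqrt L\,G$. Apply Jensen's inequality conditionally on $\eta$.
\end{proof}

\subsection{The tail of the noise}

For $u\in(0,\infty)$ define
\begin{equation}\label{eq:V}
V_\varepsilon(u)\coloneqq\inf_{\tau\ge0}\ u\,\tau+\E(\varepsilon_1^2-\tau)_+ .
\end{equation}
For $u\ge1$ this is $\E\varepsilon_1^2$, and we assign the same value to $u=\infty$. For $u<1$ it is the integral of the quantile function of $\varepsilon_1^2$ over $(1-u,1)$, so that $V_\varepsilon(u)/u$ is the average value-at-risk of $\varepsilon_1^2$ at level $1-u$ (Rockafellar and Uryasev \cite{RU}). By H\"older's inequality,
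\begin{equation}\label{eq:Vq}
V_\varepsilon(u)\le V_q(u)\coloneqq\min\{u,1\}^{1-2/q}\qquad\text{if }\|\varepsilon_1\|_{L^q}\le1,\quad q\in[2,\infty].
\end{equation}

\begin{defn}[Noise profile]
A \emph{profile} is a concave, nondecreasing function $V\colon(0,\infty]\to[0,1]$ with $V(1)=1$. The class $\mathcal P(r,V)$ consists of all laws $\rho$, with any design measure, which satisfy \eqref{eq:Source} and $V_\varepsilon\le V$.
\end{defn}

For every profile, $V(u)/u$ is nonincreasing; in particular $V(u)\ge\min\{u,1\}$. The normalizations are no restriction, because the estimator is linear in the responses. After rescaling, every nonzero square integrable noise is covered by its own profile $V_\varepsilon/\E\varepsilon_1^2$.

\section{Maximal inequalities for Gaussian noise}\label{sec:Maximal}

In this section the locations $X_1,\dots,X_n$ are fixed and $D<\infty$. Let $E\subset\Hk$ be the span of $k_{X_1},\dots,k_{X_n}$, let $\xi$ be a standard Gaussian vector in $E$, and let $g=(g_1,\dots,g_n)$ be an independent standard Gaussian vector in $\mathbb R^n$.

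We use two classical facts. By L\'evy's inequalities \cite[Proposition~2.3]{LT}, independent symmetric random vectors $\eta_i$ satisfy, for every seminorm $|\cdot|$,
\begin{equation}\label{eq:Levy}
\E\max_m\Big|\sum_{i\le m}\eta_i\Big|^2\le2\E\Big|\sum_i\eta_i\Big|^2
\qquad\text{and}\qquad
\E\max_m|\eta_m|^2\le2\E\Big|\sum_i\eta_i\Big|^2 .
\end{equation}
Further, a $\sigma$-Lipschitz function $Z$ of $g$ satisfies, for $z>0$ (see \cite[Theorems~3.20 and~5.6]{BLM}),
\begin{equation}\label{eq:Conc}
\var Z\le\sigma^2\qquad\text{and}\qquad\PP(Z>\E Z+z)\le e^{-z^2/(2\sigma^2)} .
\end{equation}

\subsection{The posterior mean as a martingale}

\begin{lem}\label{lem:Martingale}
For every seminorm $|\cdot|$ on $E$ and every $t>0$ it holds that
\[
t\,\E\max_{m\le n}|N_{m,t}(g)|^2\le2\E|\xi|^2\qquad\text{and}\qquad\E\max_{m\le n}|R_{m,t}\,\xi|^2\le2\E|\xi|^2 .
\]
\end{lem}

\begin{proof}
Consider the artificial observations $y_i=\xi(X_i)+\sqrt t\,g_i$. Gaussian conditioning gives
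\[
\xi_m\coloneqq\E(\xi\mid y_1,\dots,y_m)=N_{m,t}(y)=\xi-R_{m,t}\,\xi+\sqrt t\,N_{m,t}(g).
\]
The martingale differences $\xi_1,\ \xi_2-\xi_1,\ \dots,\ \xi_n-\xi_{n-1},\ \xi-\xi_n$ are centered, jointly Gaussian and uncorrelated. They are therefore independent and symmetric, and their sum is $\xi$. Applying \eqref{eq:Levy} in this order and in the reverse order, we get
\[
\E\max_m|\xi_m|^2\le2\E|\xi|^2\qquad\text{and}\qquad\E\max_m|\xi-\xi_m|^2\le2\E|\xi|^2 .
\]
Now $\E(\xi_m\mid g)=\sqrt t\,N_{m,t}(g)$ and $\E(\xi-\xi_m\mid\xi)=R_{m,t}\,\xi$. Both assertions follow by Jensen's inequality.
\end{proof}

As the seminorm is arbitrary, the second inequality can be inserted into the first. This makes the bound uniform in the regularization parameter as well.

\begin{prop}\label{prop:Gauss}
For every $\gamma>0$ it holds that
\[
\E\,\max_{m\le n}\ \sup_{t\ge\gamma}\ \|N_{m,t}(g)\|_\infty^2\le\frac{16\,D}{\gamma}.
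\]
\end{prop}

\begin{proof}
For fixed $t$ consider the seminorm $|h|_t\coloneqq\max_{l\le n}\|R_{l,t}h\|_\infty$. Lemma~\ref{lem:Martingale}, applied first to $|\cdot|_t$ and then to $\|\cdot\|_\infty$, and Lemma~\ref{lem:Compare} give
\[
\E\max_m\|R_{m,t}N_{m,t}(g)\|_\infty^2\le\E\max_m|N_{m,t}(g)|_t^2\le\frac2t\E|\xi|_t^2\le\frac4t\E\|\xi\|_\infty^2\le\frac{4D}t .
\]
We have $\partial_tN_{m,t}(g)=-t^{-1}R_{m,t}N_{m,t}(g)$, and $N_{m,t}(g)\to0$ as $t\to\infty$. Hence
\[
\max_m\sup_{t\ge\gamma}\|N_{m,t}(g)\|_\infty\le\int_\gamma^\infty\max_m\|R_{m,t}N_{m,t}(g)\|_\infty\,\frac{dt}t .
\]
By Minkowski's inequality, the $L^2$-norm of the right hand side is at most $\int_\gamma^\infty2\sqrt D\,t^{-3/2}dt=4\sqrt{D/\gamma}$.
\end{proof}

\subsection{Maxima over many scales}

A maximum of many concentrated variables usually costs a logarithm of their number. This cost disappears if their variances come from operators with a bounded sum.

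\begin{lem}\label{lem:Scales}
Let $Q_0,\dots,Q_J$ be nonnegative operators of finite rank on $\Hk$. Set $L\coloneqq\|\sum_jQ_j\|$ and $\sigma_j^2\coloneqq\sup_x\langle k_x\mid Q_jk_x\rangle_k$. If $Z_j$ is a $\sigma_j$-Lipschitz function of $g$ for every $j$, then
\[
\E\max_j\,(Z_j-\E Z_j)_+^2\le16\,LD .
\]
\end{lem}

\begin{proof}
We may discard the indices with $\sigma_j=0$. Let $\eta_j$ be independent centered Gaussian vectors with covariance $Q_j$. By \eqref{eq:Levy} and Lemma~\ref{lem:Compare}, $\E\max_j\|\eta_j\|_\infty^2\le2LD$. Evaluate $\eta_j$ at points which approach the supremum in $\sigma_j$. This shows that $\E\max_j\sigma_j^2\zeta_j^2\le2LD$ for independent standard normal variables $\zeta_j$.

Set $p_j\coloneqq\PP(\sigma_j^2\zeta_j^2>4LD)$. Markov's inequality gives $\prod_j(1-p_j)\ge1/2$, so that $\sum_jp_j\le\log2$. For $z\ge0$ we have
\[
\PP(|\zeta_j|>z)=\sqrt{2/\pi}\int_0^\infty e^{-(z+s)^2/2}ds\ge\sqrt{2/\pi}\,e^{-z^2}\int_0^\infty e^{-s^2}ds=\frac{e^{-z^2}}{\sqrt2},
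\]
and thus $\sum_je^{-4LD/\sigma_j^2}\le\sqrt2\log2<1$. As $\sigma_j^2\le L\le4LD$, it follows from \eqref{eq:Conc} that
\[
\PP\Big(\max_j(Z_j-\E Z_j)_+^2>8LD(1+v)\Big)\le\sum_je^{-4LD(1+v)/\sigma_j^2}\le e^{-v},\qquad v\ge0 .
\]
Integration with respect to $v$ gives the assertion.
\end{proof}

\section{Approximation in norm}\label{sec:Approx}

The locations are random again. We bound the two terms in \eqref{eq:Error} separately, and then verify that Lemma~\ref{lem:Scales} applies to the estimator.

\subsection{The bias}

The next lemma is a maximal version of the resolvent argument in \cite{SZ}.

\begin{lem}\label{lem:Bias}
Assume \eqref{eq:Source}. For $n\ge1$ and $\lambda>0$ there is a random variable $\beta\ge0$ such that
\[
\sup_{m\ge n}\ \sup_{0<\mu\le\lambda}\|R_{m,m\mu}f_0\|_k\le\lambda^r+\beta\qquad\text{and}\qquad\E\beta^2\le\frac{4\lambda^{r-1}}n .
\]
\end{lem}

\begin{proof}
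By the spectral theorem, $\|R_{m,m\mu}f_0\|_k$ is nondecreasing in $\mu$, so we may take $\mu=\lambda$. With $w_\lambda\coloneqq(\lambda+K)^{-1}f_0$ we have $f_0=(\lambda+\frac1mA_m)w_\lambda+(K-\frac1mA_m)w_\lambda$, and hence
\[
R_{m,m\lambda}f_0=\lambda w_\lambda+R_{m,m\lambda}\big(K-\tfrac1mA_m\big)w_\lambda .
\]
The first term has norm at most $\sup_{s\ge0}\lambda s^r/(\lambda+s)\le\lambda^r$. Set $\beta\coloneqq\sup_{m\ge n}\|(K-\frac1mA_m)w_\lambda\|_k$. The vectors in this supremum are averages of centered, independent and identically distributed terms, so they form a reverse martingale. By Doob's inequality,
\[
\E\beta^2\le\frac4n\E w_\lambda(X)^2=\frac4n\langle w_\lambda\mid Kw_\lambda\rangle_k\le\frac4n\sup_{0\le s\le1}\frac{s^{2r+1}}{(\lambda+s)^2}\le\frac{4\lambda^{r-1}}n,
\]
where we have used $s^{2r+1}\le(\lambda+s)^{r+1}$ for $s\le1$.
\end{proof}

\subsection{The noise}

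From now on $g_1,g_2,\dots$ are standard normal variables, independent of each other and of the sample. The symbol $\E_g$ denotes the expectation given the sample, and products of sequences are taken entrywise. The following reduction is standard, cf.\ \cite[Chapters~4 and~6]{LT}.

\begin{lem}[Gaussian multipliers]\label{lem:Mult}
Let $F$ be a seminorm on $\mathbb R^n$, which may depend on $X_1,\dots,X_n$. Then
\[
\E F(\varepsilon)^2\le2\pi\E F(g\varepsilon)^2\qquad\text{and}\qquad\E_gF(ga)^2\le\E_gF(g)^2\quad\text{for all }a\in[-1,1]^n .
\]
\end{lem}

\begin{proof}
Given the locations, the $\varepsilon_i$ are independent and centered. Subtracting a conditionally independent copy shows that $\E F(\varepsilon)^2\le4\E F(s\varepsilon)^2$, where $s_i\coloneqq\operatorname{sign}g_i$. As $\E(g_i\mid s_i)=\sqrt{2/\pi}\,s_i$, Jensen's inequality gives the first assertion. The convex function $a\mapsto\E_gF(ga)^2$ attains its maximum at a vertex of the cube, where $ga$ has the law of $g$.
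\end{proof}

For a level $\tau\ge0$ we split the noise as $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is the point of $[-\sqrt\tau,\sqrt\tau]$ closest to $\varepsilon_i$. Then $(\varepsilon_i'')^2\le(\varepsilon_i^2-\tau)_+$, and \eqref{eq:Levy} yields
\begin{equation}\label{eq:Heavy}
\E\max_{m\le n}\Big\|\sum_{i\le m}g_i\varepsilon_i''k_{X_i}\Big\|_k^2\le2n\E(\varepsilon_1^2-\tau)_+ .
\end{equation}
We estimate the bounded part with the Gaussian field and only the excess in the kernel norm.

\begin{prop}\label{prop:Noise}
For $n\ge1$ and $\gamma>0$ it holds that
\begin{align}
\E\max_{m\le n}\sup_{t\ge\gamma}\|N_{m,t}(\varepsilon)\|_k^2&\le\frac{4n}{\gamma^2}\E\varepsilon_1^2,\label{eq:NoiseK}\\
\E\max_{m\le n}\sup_{t\ge\gamma}\|N_{m,t}(\varepsilon)\|_\infty^2&\le\frac{36\pi\,n}{\gamma^2}\,V_\varepsilon\Big(\frac{D\gamma}n\Big).\label{eq:NoiseInf}
\end{align}
\end{prop}

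\begin{proof}
As $\|(t+A_m)^{-1}\|\le1/\gamma$, the bound \eqref{eq:NoiseK} is Doob's inequality for the martingale $\sum_{i\le m}\varepsilon_ik_{X_i}$. It implies \eqref{eq:NoiseInf} if $D=\infty$.

For $D<\infty$ set $F(y)\coloneqq\max_{m\le n}\sup_{t\ge\gamma}\|N_{m,t}(y)\|_\infty$. Lemma~\ref{lem:Mult} and Proposition~\ref{prop:Gauss} give $\E F(g\varepsilon')^2\le16D\tau/\gamma$, while \eqref{eq:Heavy} gives $\E F(g\varepsilon'')^2\le2n\gamma^{-2}\E(\varepsilon_1^2-\tau)_+$. Using Lemma~\ref{lem:Mult} again, the triangle inequality in $L^2$ and $(4a+\sqrt2b)^2\le18(a^2+b^2)$, we find that
\[
\E F(\varepsilon)^2\le\frac{36\pi\,n}{\gamma^2}\Big(\frac{D\gamma}n\,\tau+\E(\varepsilon_1^2-\tau)_+\Big).
\]
The infimum with respect to $\tau$ is \eqref{eq:NoiseInf}, by \eqref{eq:V}.
\end{proof}

\subsection{The variances along the sequence of sample sizes}

Let $\lambda_m=m^{-\alpha}$ with $0<\alpha<1$. For $j\ge0$ define
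\[
I_j\coloneqq\{2^j,\dots,2^{j+1}-1\},\qquad\ell_j\coloneqq2^{-j\alpha},\qquad\gamma_j\coloneqq2^j\ell_j .
\]
For $m\in I_j$ we then have
\begin{equation}\label{eq:Blocks}
\ell_j/2\le\lambda_m\le\ell_j\qquad\text{and}\qquad\gamma_j\le m\lambda_m\le2\gamma_j .
\end{equation}
We abbreviate $R_m\coloneqq R_{m,m\lambda_m}$ and $N_m\coloneqq N_{m,m\lambda_m}$. Given the locations, the covariance operator of $\sqrt{m\lambda_m}\,N_m(g)$ is
\begin{equation}\label{eq:Q}
Q_m\coloneqq m\lambda_m\,A_m(m\lambda_m+A_m)^{-2}=R_m-R_m^2\le\tfrac14,
\end{equation}
cf.\ \cite[Lemma~5.10]{DP}. This operator acts mainly on the eigenfunctions of $K$ with eigenvalues near $\lambda_m$. Each direction thus matters for a few blocks only, as the next lemma shows.

\begin{lem}\label{lem:L}
Let $L^*$ be the supremum of $\|\sum_{j\le J}Q_{m_j}\|$ over all $J$ and all choices $m_j\in I_j$. Then $\E L^*\le C_\alpha$, where $C_\alpha$ depends on $\alpha$ only.
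\end{lem}

\begin{proof}
Set $\bar R_m\coloneqq\lambda_m(\lambda_m+K)^{-1}$ and $\bar Q_m\coloneqq\bar R_m-\bar R_m^2$. As $\lambda s/(\lambda+s)^2\le\min\{\lambda/s,s/\lambda\}$, the spectral theorem gives
\[
\Big\|\sum_j\bar Q_{m_j}\Big\|\le2\sup_{s>0}\sum_j\min\{\ell_j/s,\,s/\ell_j\}\le\frac4{1-2^{-\alpha}} .
\]
Further, $\|Q_m-\bar Q_m\|\le3\|R_m-\bar R_m\|$. It thus suffices to bound $\sum_j\E\max_{m\in I_j}\|R_m-\bar R_m\|$.

We employ the Bernstein inequality of Hsu et al.\ \cite{HKZ}. If $Y_1,\dots,Y_m$ are independent copies of a centered symmetric random matrix $Y$ with $\|Y\|\le b$, $\|\E Y^2\|\le b$ and $\tr\E Y^2\le b^2$, then
\begin{equation}\label{eq:Bernstein}
\PP\Big(\Big\|\frac1m\sum_{i=1}^mY_i\Big\|>\sqrt{\frac{2bs}m}+\frac{bs}{3m}\Big)\le\frac{2bs}{e^s-s-1},\qquad s>0 .
\end{equation}
Compression to a finite dimensional subspace preserves the hypotheses, so \eqref{eq:Bernstein} extends to operators on $\Hk$.

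Put $v_i\coloneqq(\lambda_m+K)^{-1/2}k_{X_i}$ and $Y_i\coloneqq v_i\otimes v_i-\E v_i\otimes v_i$. Then $\|v_i\|_k^2\le1/\lambda_m$ and $\E Y_i^2\le\lambda_m^{-1}K(\lambda_m+K)^{-1}$, so the hypotheses hold with $b=1/\lambda_m$. Let $\Delta_m\coloneqq\frac1m\sum_iY_i$ and choose $s=\sqrt{m\lambda_m}=m^{(1-\alpha)/2}$. We obtain $\|\Delta_m\|\le2(m\lambda_m)^{-1/4}$, except on an event of probability at most $\delta_m\coloneqq2m^\alpha s/(e^s-s-1)$. The sequence $\delta_m$ is summable.

Finally, $R_m=\bar R_m^{1/2}(1+\Delta_m)^{-1}\bar R_m^{1/2}$, so that $\|R_m-\bar R_m\|\le2\|\Delta_m\|$ if $\|\Delta_m\|\le1/2$. As $\|R_m-\bar R_m\|\le1$ always holds, this inequality is true in general. Hence
\[
\sum_j\E\max_{m\in I_j}\|R_m-\bar R_m\|\le4\sum_j\gamma_j^{-1/4}+\sum_m\delta_m,
\]
which is finite and depends on $\alpha$ only.
\end{proof}

\section{Convergence in norm and strong consistency}\label{sec:Convergence}

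This section contains the main results. We begin with a bound for arbitrary regularization, optimize it, and then turn to all sample sizes at once.

\subsection{Convergence in norm}

\begin{thm}\label{thm:Finite}
There is an absolute constant $C$ such that, for all $\rho\in\mathcal P(r,V)$, $n\ge1$ and $\lambda\in(0,1]$,
\begin{align*}
\E\max_{n\le m\le2n}\ \sup_{\lambda/2\le\mu\le\lambda}\|\hat f_{m,\mu}-f_0\|_\infty^2&\le C\Big(\lambda^{2r}+\frac{V(D\lambda)}{\lambda^2n}\Big),\\
\E\max_{n\le m\le2n}\ \sup_{\lambda/2\le\mu\le\lambda}\|\hat f_{m,\mu}-f_0\|_k^2&\le C\Big(\lambda^{2r}+\frac1{\lambda^2n}\Big).
\end{align*}
\end{thm}

\begin{proof}
Use the decomposition \eqref{eq:Error}. Proposition~\ref{prop:Noise}, with $2n$ in place of $n$ and $\gamma=n\lambda/2$, bounds the noise by $288\pi V(D\lambda)/(\lambda^2n)$ in the uniform norm and by $32/(\lambda^2n)$ in the kernel norm. Lemma~\ref{lem:Bias} bounds the bias in both norms. Its remainder is absorbed because $\lambda^{r-1}\le\lambda^{-1}\le V(D\lambda)/\lambda^2\le\lambda^{-2}$.
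\end{proof}

For comparison, the bound in \cite[Theorem~6.3]{DP} has the order $\lambda^2+1/(\lambda^3n)$. For bounded noise and $r=1$, the uniform bound above has the order $\lambda^2+D/(\lambda n)$.

\subsection{Optimal convergence rates}

The function $\lambda\mapsto V(D\lambda)/\lambda^{2r+2}$ is continuous on $(0,1]$ and decreases strictly from $\infty$ to $1$. There is hence a unique $\lambda_n=\lambda_n(D)\in(0,1]$ with
\begin{equation}\label{eq:Lambda}
n\,\lambda_n^{2r+2}=V(D\lambda_n).
\end{equation}

\begin{thm}[Rates for square integrable noise]\label{thm:Rate}
Let $\rho\in\mathcal P(r,V)$. With the parameters \eqref{eq:Lambda} it holds that
\[
\E\,\sup_{m\ge n}\|\hat f_m-f_0\|_\infty^2\le C_r\,\lambda_n^{2r},\qquad n\ge1,
\]
where $C_r$ depends on $r$ only. With the parameters $\lambda_n=n^{-1/(2r+2)}$ it holds that
\[
\E\,\sup_{m\ge n}\|\hat f_m-f_0\|_k^2\le C_r\,n^{-r/(r+1)},\qquad n\ge1 .
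\]
\end{thm}

\begin{proof}
Let $m\ge n$. Then $\lambda_m\le\lambda_n$ and $\lambda_m/\lambda_n\le V(D\lambda_m)/V(D\lambda_n)\le1$. With \eqref{eq:Lambda} this gives
\[
(n/m)^{1/(2r+1)}\le\lambda_m/\lambda_n\le(n/m)^{1/(2r+2)} .
\]
In particular, $\lambda_m\in[\lambda_n/2,\lambda_n]$ for $m\le2n$. Apply Theorem~\ref{thm:Finite} to the ranges $2^jn\le m\le2^{j+1}n$, $j\ge0$, and add the bounds. The sum is at most $2C\lambda_n^{2r}\sum_j2^{-jr/(r+1)}$. The same argument with $V\equiv1$ applies to the kernel norm.
\end{proof}

\begin{cor}[Moments and dimension]\label{cor:Moments}
Suppose that $f_0=Kw_0$, $\|w_0\|_k\le1$ and $\|\varepsilon_1\|_{L^q}\le1$ for some $q\in[2,\infty]$. With \eqref{eq:Lambda} for $V=V_q$ and an absolute constant $C$ it holds that
\[
\E\,\sup_{m\ge n}\|\hat f_m-f_0\|_\infty^2\le C\min\bigg\{\Big(\frac{D^{1-2/q}}n\Big)^{\frac2{3+2/q}},\ \frac1{\sqrt n}\bigg\}.
\]
\end{cor}

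\begin{proof}
Use \eqref{eq:Vq} and solve \eqref{eq:Lambda} for $r=1$.
\end{proof}

For fixed finite $D$, the rate is $n^{-4/7}$ for a fourth moment and $n^{-2/3}$ for bounded noise.

\subsection{All sample sizes at once}

Adding the bounds of Theorem~\ref{thm:Rate} over dyadic blocks gives almost sure rates only with a logarithmic loss. The next theorem shows that there is no loss at all.

\begin{thm}[Simultaneous rates]\label{thm:All}
Assume \eqref{eq:Source} and $\|\varepsilon_1\|_{L^q}\le1$ for some $q\in(2,\infty]$. There is a constant $C$, depending on $r$ and $q$ only, with the following properties.
\begin{enumerate}
\item[(i)] For $\lambda_n=n^{-1/(2r+2)}$,
\[
\E\,\sup_{n\ge1}\ n^{\frac r{r+1}}\,\|\hat f_n-f_0\|_k^2\le C .
\]
\item[(ii)] For $\lambda_n=n^{-1/(2r+1+2/q)}$,
\[
\E\,\sup_{n\ge1}\ n^{\frac{2r}{2r+1+2/q}}\,\|\hat f_n-f_0\|_\infty^2\le C\,D .
\]
\end{enumerate}
\end{thm}

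\begin{proof}
In both cases $\lambda_n=n^{-\alpha}$ with $\alpha\le1/(2r+1)$, and the normalizing factor is $\lambda_n^{-2r}$. We use the blocks and the notation of \eqref{eq:Blocks}.

\emph{The bias.} Let $\beta_j$ be the variable of Lemma~\ref{lem:Bias} for $n=2^j$ and $\lambda=\ell_j$. For $m\in I_j$ we have $\lambda_m^{-r}\|R_mf_0\|_k\le2+2\ell_j^{-r}\beta_j$. As $2^j\ell_j^{2r+1}\ge1$,
\[
\sum_j\ell_j^{-2r}\E\beta_j^2\le4\sum_j2^{-j}\ell_j^{-r-1}\le4\sum_j\ell_j^r<\infty .
\]
This settles the first term of \eqref{eq:Error} in both norms.

For the second term, monotone convergence allows us to consider the blocks $j\le J$ only, provided that the bounds do not depend on $J$. By Lemma~\ref{lem:Mult} we may then replace $\varepsilon$ by $g\varepsilon$, at the cost of a factor $2\pi$.

\emph{The noise in (i).} Here $\lambda_m^{-r}=\lambda_m\sqrt m$, so we have to bound the maximum of
\[
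Z_j\coloneqq\max_{m\in I_j}\lambda_m\sqrt m\,\|N_m(g\varepsilon)\|_k\le2^{-j/2}\max_{m\in I_j}\Big\|\sum_{i\le m}g_i\varepsilon_ik_{X_i}\Big\|_k .
\]
By \eqref{eq:Levy}, $(\E_gZ_j)^2\le4S$ with $S\coloneqq\sup_n\frac1n\sum_{i\le n}\varepsilon_i^2$. Doob's inequality in $L^{q/2}$ for this reverse martingale gives $\E S\le(1-2/q)^{-1}$.

Given the sample, $Z_j$ is a seminorm of $g$. To find its Lipschitz constant $\sigma_j$, let $z$ be a Euclidean unit vector and split the noise at any level $\tau$. From \eqref{eq:Q} and the Cauchy--Schwarz inequality,
\[
\lambda_m\sqrt m\,\|N_m(z\varepsilon')\|_k\le\tfrac12\sqrt{\tau\lambda_m}
\qquad\text{and}\qquad
\lambda_m\sqrt m\,\|N_m(z\varepsilon'')\|_k\le\Big(\frac1m\sum_{i\le m}(\varepsilon_i'')^2\Big)^{1/2}.
\]
It follows that $\E\sigma_j^2\le\tau\ell_j/2+4\E(\varepsilon_1^2-\tau)_+$ for every $\tau$, and hence $\E\sigma_j^2\le4V_\varepsilon(\ell_j)\le4\ell_j^{1-2/q}$. The variance bound in \eqref{eq:Conc} now gives
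\[
\E\max_jZ_j^2\le2\E\max_j(\E_gZ_j)^2+2\sum_j\E(Z_j-\E_gZ_j)^2\le8\E S+8\sum_j\ell_j^{1-2/q},
\]
which proves (i).

\emph{The excess noise in (ii).} We may assume that $D<\infty$. For the block $I_j$ we split all noise variables at the level $\tau_j\coloneqq\ell_j^{-2/q}$. For $m\in I_j$,
\begin{equation}\label{eq:Normalize}
\lambda_m^{-2r}=m\lambda_m^{1+2/q}\le m\lambda_m/\tau_j .
\end{equation}
If $q=\infty$, then $\tau_j=1$ and $\varepsilon''=0$. Otherwise, \eqref{eq:Heavy} and \eqref{eq:Normalize} give
\[
\E\max_{m\in I_j}\lambda_m^{-2r}\|N_m(g\varepsilon'')\|_\infty^2\le\frac{2^{j+2}}{\tau_j\gamma_j}\E(\varepsilon_1^2-\tau_j)_+=4\,\tau_j^{q/2-1}\E(\varepsilon_1^2-\tau_j)_+ .
\]
The numbers $\tau_j^{q/2-1}$ increase geometrically, as $q>2$. The sum over $j$ is therefore at most
\[
4\E\Big(\varepsilon_1^2\sum_{j\colon\tau_j<\varepsilon_1^2}\tau_j^{q/2-1}\Big)\le C\E|\varepsilon_1|^q\le C .
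\]

\emph{The bounded noise in (ii).} The entries of $a^{(j)}\coloneqq\varepsilon'/\sqrt{\tau_j}$ lie in $[-1,1]$. By \eqref{eq:Normalize}, it remains to bound the maximum of
\[
Z_j'\coloneqq\max_{m\in I_j}\sqrt{m\lambda_m}\,\|N_m(ga^{(j)})\|_\infty .
\]
Proposition~\ref{prop:Gauss}, Lemma~\ref{lem:Mult} and \eqref{eq:Blocks} give $(\E_gZ_j')^2\le32D$. Given the sample, $Z_j'$ is a supremum of absolute values of linear forms in $g$. The form belonging to $m$ and $x$ has squared Euclidean norm at most
\[
m\lambda_m\sum_{i\le m}\big\langle(m\lambda_m+A_m)^{-1}k_x\mid k_{X_i}\big\rangle_k^2=\langle k_x\mid Q_mk_x\rangle_k .
\]
Choose $m_j\in I_j$ to maximize $\sup_x\langle k_x\mid Q_mk_x\rangle_k$. Lemma~\ref{lem:Scales} applies, conditionally on the sample, to the operators $Q_{m_j}$. It shows that
\[
\E_g\max_j(Z_j')^2\le64\,D+32\,L^*D .
\]
Taking expectations and using Lemma~\ref{lem:L} completes the proof of (ii).
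\end{proof}

\begin{rem}[The condition $q>2$ cannot be dropped]
Let $\X=\{0,1\}$, $k(x,y)=xy$, $P(\{1\})=p$ and $f_0=0$. Let $\varepsilon_i=\pm p^{-1/2}X_i$ with independent fair signs, so that $\E\varepsilon_1^2=1$. For $q=2$ both parts of the theorem concern $\lambda_n=n^{-1/(2r+2)}$ and
\[
\lambda_n^{-r}|\hat f_n(1)|=\frac{|\sum_{i\le n}\varepsilon_i|}{\sqrt n}\cdot\frac{n\lambda_n}{n\lambda_n+\sum_{i\le n}X_i}.
\]
Take $n=\lceil l/p\rceil$, $l=1,2,\dots$, and let $p\to0$. The finite dimensional distributions converge to those of $|W_l|/\sqrt l$, where $W$ is a symmetric random walk with compound Poisson steps of variance one. By the law of the iterated logarithm, $\sup_l|W_l|/\sqrt l=\infty$ almost surely. By Fatou's lemma, no constant $C$ serves for all $p$.
\end{rem}

\begin{rem}[Gaussian noise]
Suppose that $\varepsilon_i=a(X_i)\,g_i$ with $|a|\le1$. This is the form which the proofs reach after applying Lemma~\ref{lem:Mult} to bounded noise. All bounds stated for $q=\infty$ thus hold for such noise as well.
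\end{rem}

\subsection{Strong consistency}

Consistency needs no source condition. For bounded noise the next result admits every $\alpha<1$, whereas the bound \eqref{eq:NoiseK} in the kernel norm requires $\alpha<1/2$.

\begin{cor}
Suppose that $D<\infty$, $f_0\in\Hk$ and $\varepsilon_1\in L^q$ for some $q\in[2,\infty]$. If $\lambda_n=n^{-\alpha}$ with $0<\alpha<1/(1+2/q)$, then $\hat f_n\to f_0$ uniformly on $\supp P$, almost surely.
\end{cor}

\begin{proof}
By \eqref{eq:NoiseInf} and \eqref{eq:Vq}, $\E\max_{m\in I_j}\|N_m(\varepsilon)\|_\infty^2=O(2^{-j}\ell_j^{-1-2/q})$. These bounds are summable, so the noise term tends to zero almost surely.

Functions in the null space of $K$ vanish on $\supp P$. We may thus assume that $f_0$ lies in the closure of the range of $K$. For every $w\in\Hk$,
\[
\|R_nf_0\|_k\le\|f_0-Kw\|_k+\lambda_n\|w\|_k+\big\|\big(K-\tfrac1nA_n\big)w\big\|_k .
\]
The last term tends to zero by the strong law of large numbers, and the first can be made arbitrarily small.
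\end{proof}

\section{Optimality of the rates}\label{sec:Lower}

Consider the minimax risk
\[
\mathcal R_n(k,r,V)\coloneqq\inf_{\tilde f}\ \sup_{\rho\in\mathcal P(r,V)}\ \E\sup_{x\in\supp P}|\tilde f(x)-f_0(x)|^2,
\]
where the infimum is over all estimators based on $n$ observations. The error is measured on the support only, which makes the lower bounds stronger.

We use the reductions of Le~Cam and Assouad, combined with Pinsker's inequality \cite[Theorems~2.2 and~2.12]{Tsybakov}. Let laws of the sample be indexed by $\omega\in\{\pm1\}^l$, $l\ge1$. Suppose that the Kullback--Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator $\hat\omega$ satisfies
\begin{equation}\label{eq:Assouad}
\max_\omega\E_\omega\#\{i\colon\hat\omega_i\ne\omega_i\}\ge l/4 .
\end{equation}
In both constructions the response takes two values $\pm M$. For two such laws with means $y,y'\in[-M/2,M/2]$, the divergence is bounded by the $\chi^2$-distance
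\begin{equation}\label{eq:Chi}
\frac{(y-y')^2}{M^2-y'^2}\le\frac{4(y-y')^2}{3M^2} .
\end{equation}
To verify the noise condition, suppose that $\varepsilon_1^2\le V(p)/p$ on an event of probability $p$ and that $\varepsilon_1=0$ elsewhere. Choosing $\tau=V(p)/p$ or $\tau=0$ in \eqref{eq:V} gives
\begin{equation}\label{eq:Feasible}
V_\varepsilon(u)\le V(p)\min\{u/p,1\}\le V(u).
\end{equation}
The functional \eqref{eq:V} is monotone and convex in $\varepsilon_1^2$. Hence $V_\varepsilon\le V$ remains true if $\varepsilon_1^2$ is bounded by the average of two such variables.

\subsection{Every kernel}

\begin{thm}\label{thm:LowerKernel}
Let $a,b\in\X$ be points whose Gramian matrix has smallest eigenvalue $\kappa>0$. Then, for all $n$, $r$ and $V$,
\[
\mathcal R_n(k,r,V)\ge\frac{\kappa^3}{1152}\,\lambda_n(1)^{2r}.
\]
\end{thm}

\begin{proof}
Note that $\kappa\le1$. Set $\lambda\coloneqq\lambda_n(1)$, $p\coloneqq\lambda/2$ and $P\coloneqq(1-p)\delta_a+p\,\delta_b$. Let $\mu$ be the smaller eigenvalue of $K$ on the span of $k_a$ and $k_b$, with eigenfunction $\phi$, $\|\phi\|_k=1$. Every unit vector $v$ in this span satisfies $v(a)^2+v(b)^2\ge\kappa$, so that $\mu\ge\kappa p$. A unit vector with $v(a)=0$ shows that $\mu\le p$. From $\mu\phi=(1-p)\phi(a)k_a+p\,\phi(b)k_b$ we get $\mu^2\ge\kappa(1-p)^2\phi(a)^2$. Altogether,
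\[
\phi(a)^2\le\lambda^2/\kappa,\qquad\phi(b)^2\le1,\qquad\max\{\phi(a)^2,\phi(b)^2\}\ge\kappa/2 .
\]

Consider the two regression functions $\pm h\phi$ with $h\coloneqq\kappa\lambda^r/12$. They satisfy \eqref{eq:Source}, as $h\le\mu^r$. Let the response be $\pm M_a$ at $a$ and $\pm M_b$ at $b$, where
\[
M_a^2=\frac18\qquad\text{and}\qquad M_b^2=\frac{V(p)}{8p}\ge\frac18 .
\]
Then $h\le M_a/2\le M_b/2$ and $\varepsilon_1^2\le\frac12+\frac12\frac{V(p)}p\mathbf 1_{\{X_1=b\}}$. By \eqref{eq:Feasible} and the remark following it, both laws belong to $\mathcal P(r,V)$.

We have $V(p)\ge V(\lambda)/2$ and $V(\lambda)\le1$. By \eqref{eq:Chi} and \eqref{eq:Lambda}, the divergence of the samples is at most
\[
\frac{128}3\,nh^2\Big(\frac{\lambda^2}\kappa+\frac{p^2}{V(p)}\Big)\le\frac{64\,nh^2\lambda^2}{\kappa\,V(\lambda)}=\frac{4\kappa}9\le\frac12 .
\]
Given $\tilde f$, select the sign whose regression function is closer to $\tilde f$ on $\{a,b\}$. By \eqref{eq:Assouad} with $l=1$, this sign is wrong with probability at least $1/4$ under one of the two laws. In that case the error is at least $h\sqrt{\kappa/2}$. The risk thus is at least $h^2\kappa/8$.
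\end{proof}

\begin{cor}[Minimax risk]\label{cor:Minimax}
Let $D<\infty$ and $\dim\Hk\ge2$. There are constants $0<c\le C<\infty$, depending on the kernel only, such that
\[
c\,\lambda_n(1)^{2r}\le\mathcal R_n(k,r,V)\le C\,\lambda_n(1)^{2r}
\]
for all $n$, $r$ and $V$. The kernel ridge estimator attains the upper bound.
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:LowerKernel}. For the upper bound, apply Theorem~\ref{thm:Finite} with $\lambda=\lambda_n(1)$ and use $V(D\lambda)\le D\,V(\lambda)$.
\end{proof}

\subsection{The dependence on the dimension}

The way in which $D$ enters \eqref{eq:Lambda} cannot be improved either.

\begin{thm}\label{thm:LowerDim}
For the linear kernel on the unit ball of $\mathbb R^d$, which has $D=d$, it holds for all $n$, $d$, $r$ and $V$ that
\[
\mathcal R_n(k,r,V)\ge\frac1{1600}\,\lambda_n(d)^{2r}.
\]
\end{thm}

\begin{proof}
Set $\lambda\coloneqq\lambda_n(d)$, $l\coloneqq\min\{d,\lfloor1/\lambda\rfloor\}$ and $p\coloneqq l\lambda\le1$. Either $p=d\lambda$ or $p\ge1/2$, and in both cases $V(p)\ge V(d\lambda)/2$. Let $P$ distribute the mass $p$ uniformly over the points $\{\pm l^{-1/2}\}^l\subset\mathbb R^l\subset\mathbb R^d$ and put the remaining mass at the origin. Then $K$ acts on $\mathbb R^l$ as multiplication by $\lambda$. The functions
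\[
f_\omega(x)\coloneqq\frac h{\sqrt l}\sum_{i=1}^l\omega_ix_i,\qquad\omega\in\{\pm1\}^l,\qquad h\coloneqq\frac{\lambda^r}{10},
\]
therefore satisfy \eqref{eq:Source}.

Let the response be $0$ at the origin and $\pm M$ with mean $f_\omega(x)$ elsewhere, where $4M^2=V(p)/p\ge1$. Then $|f_\omega|\le h\le M/2$, and the laws belong to $\mathcal P(r,V)$ by \eqref{eq:Feasible}. Changing one coordinate of $\omega$ changes $f_\omega$ by $\pm2h/l$ at each nonzero point of the support. By \eqref{eq:Chi} and \eqref{eq:Lambda}, the corresponding divergence is at most
\[
np\cdot\frac{16h^2}{3l^2M^2}=\frac{64\,nh^2\lambda^2}{3V(p)}\le\frac{128}{300}<\frac12 .
\]
The uniform distance of $f_\omega$ and $f_{\omega'}$ on $\supp P$ is $\frac{2h}l\#\{i\colon\omega_i\ne\omega_i'\}$. Let $f_{\hat\omega}$ be closest to $\tilde f$ in this distance. By the triangle inequality, the error of $\tilde f$ is at least $\frac hl\#\{i\colon\hat\omega_i\ne\omega_i\}$. By \eqref{eq:Assouad}, its expectation is at least $h/4$ for some $\omega$. Jensen's inequality gives the assertion.
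\end{proof}

\begin{rem}
For $V=V_q$, the noise in both constructions satisfies $\|\varepsilon_1\|_{L^q}\le1$. The exponent in Theorem~\ref{thm:All}(ii) is thus optimal for every kernel with $\dim\Hk\ge2$, and Corollary~\ref{cor:Moments} is sharp in $n$ and $D$ jointly.

The linear kernel on the unit ball of $\ell^2$ contains the examples of Theorem~\ref{thm:LowerDim} for all $d$. Its risk is of order $n^{-r/(r+1)}$ in both norms, even for bounded noise. This shows that the exponent in Theorem~\ref{thm:All}(i) is optimal, and that the condition $D<\infty$ cannot simply be omitted in Corollary~\ref{cor:Minimax}.
\end{rem}

\section{Discussion and summary}\label{sec:Summary}

For kernels with a bounded Gaussian field, the single equation \eqref{eq:Lambda} determines the order of the minimax uniform risk over all design measures, and the kernel ridge estimator attains it. As soon as the noise has more than two moments, this rate is polynomially faster than the general rate in the kernel norm, and it holds simultaneously for all sample sizes.

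For stochastic optimization this has two consequences. The value of $f_0$ at a minimizer of $\hat f_n$ exceeds the optimal value by at most $2\|\hat f_n-f_0\|_\infty$, so the bounds carry over to the optimality gap. Moreover, they remain valid if the data are used to decide when to stop sampling.

Optimality is meant in the minimax sense. The least favorable designs depend on $n$ and place the largest noise at rarely visited locations, while regular designs allow faster rates. The parameter $\lambda_n$ depends on $r$ and on the noise profile. Theorem~\ref{thm:Finite} permits a data-driven choice within a constant factor, but we do not prove full adaptation. Finally, the proofs require that the locations are not chosen in response to earlier noise.

\end{document}
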